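# Generic Existence of Smooth Central Paths for the Interior-Point $\ell_{\frac12}$-Penalty Method without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what the central path of the interior-point $\ell_{\frac12}$-penalty method looks like at a solution that has no Lagrange multiplier. The data are arbitrary $C^\infty$ functions, and each constraint has its own penalty parameter. For almost every choice of these parameters and of a linear perturbation of the objective, we prove that each feasible local minimizer of the penalty function is the endpoint of a central path that is $C^\infty$ in the barrier parameter, up to and including zero. The multipliers have at most a simple pole. The constraints are not perturbed and need no qualification. For analytic data, finitely many such paths contain all nearby stationary points of the barrier problems with small parameter. Consequently, cubic extrapolation with one Newton step per barrier parameter converges with Q-order $9/8$ when started accurately enough near the end of a path. The smoothness result fails for the corresponding $\ell_{\frac1d}$-penalty method for every integer $d\ge3$.

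**Keywords:** Nonlinear programming, Lower-order penalty function, Central path, Degenerate constraints, Superlinear convergence.

## 1 Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t. } c_i(x)\le0,\ \ i\in\mathcal I=\{1,\dots,m\},\tag{1}$$

where $f(x)=f_0(x)+v^Tx$, the functions $f_0,c_i:\mathbb R^n\to\mathbb R$ are $C^\infty$, and $v\in\mathbb R^n$. For $\rho\in\mathbb R^m_{++}$, its $\ell_{\frac12}$-penalty function is

$$\phi_P(x):=f(x)+\sum_{i\in\mathcal I}\rho_i[c_i(x)]_+^{1/2}.\tag{2}$$

Tian, Yang and Meng [18] minimize (2) through the objective $\phi_S(x,s):=f(x)+\rho^Ts$, the relaxed constraints $c_i(x)\le s_i^2$, $s_i\ge0$, and the barrier function

$$\phi_B(x,s;\mu):=\phi_S(x,s)-\mu^2\sum_{i\in\mathcal I}\log\big(s_i^2-c_i(x)\big)-\mu\sum_{i\in\mathcal I}\log s_i.\tag{3}$$

They take all $\rho_i$ equal. Unequal parameters amount to applying their method after multiplying the constraints by positive constants.

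The function (2) can be exact at a solution that is not a Karush-Kuhn-Tucker (KKT, for short) point, which is impossible for the $\ell_1$-penalty function. However, the weights in (3) and the multiplier safeguard of the method are motivated in [18, Remarks 3.1 and 3.2] by assuming bounded multipliers. We therefore ask: *does (3) still have a smooth central path when the multipliers blow up?*

The classical central path is smooth at its endpoint under linear independence of the active gradients, strict complementarity and second-order sufficiency. This is the basis of extrapolation methods [7, 9]. Wright and Orban [19] and Okuno [14] studied the path under the Mangasarian-Fromovitz constraint qualification (MFCQ, for short). Without the MFCQ, the multiplier bounds of [8] and the superlinear methods of [5, 10] for complementarity constraints still concern KKT points. For strictly feasible polynomial problems, Basu and Mohammad-Nezhad [1] obtained smoothness at the endpoint after a substitution $\mu\mapsto\mu^N$, with $N$ depending on the problem. Such substitutions are used in [13] to accelerate semidefinite optimization.

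We show that (3) generically needs no substitution, constraint qualification or multiplier. For arbitrary $C^\infty$ data and almost every $(v,\rho)$, every feasible local minimizer of (2) is the endpoint of a central path that is $C^\infty$ at $\mu=0$ (Theorems 2.1 and 3.1). Classical genericity results [16] also shift the constraints, which removes their degeneracy. Here the feasible set stays fixed, and multipliers may be absent for an open set of objectives (Example 4.1).

Several ingredients have earlier sources. Generic active manifolds for semialgebraic functions are due to Drusvyatskiy, Ioffe and Lewis [6]. In place of a stratification we use iterated Jacobian minors, as in Thom-Boardman theory [2]. Second-order constraints like those of our limit problem occur in Hölder sensitivity analysis [4, Chapter 4]; see also [12] for related conditions on lower-order penalties. Rescaling a path before applying the implicit function theorem is familiar from complementarity problems [17].

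Section 2 introduces the limit problem and proves its generic regularity. Section 3 constructs the paths and derives the algorithmic consequences. Section 4 contains examples.

## 2 Notations and Regularity Conditions

### 2.1 Notations and Definitions

We write $A(x):=[\nabla c_1(x),\dots,\nabla c_m(x)]$, $e$ for the vector of ones, and $s^2$ for the componentwise square. The matrices $Y,U,\Lambda$ are diagonal with diagonals $y,u,\lambda$. The letters $C,\kappa$ denote positive constants that may change from line to line. A function is *flat* if it vanishes at the origin together with all its derivatives.

**Definition 2.1** *An exact minimizer is a local minimizer of (2) that is feasible for (1). A central point for $\mu>0$ is a stationary point of (3) with $s>0$ and $s^2>c(x)$.*

Central points and their multipliers $y,u>0$ are characterized by

$$\nabla f(x)+A(x)y=0,\quad \rho-2Ys-u=0,\quad Y(s^2-c(x))=\mu^2e,\quad Us=\mu e.\tag{4}$$

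Eliminating the multiplier increments from the Newton equations for (4) gives a symmetric matrix $\mathcal M$, which equals $\nabla^2\phi_B$ at central points. The method of [18] modifies $\mathcal M$ when it is not positive definite, and rescales the multipliers to enforce the safeguard

$$u-2Ys\ge0.\tag{5}$$

With $\lambda:=\mu y$ and $Z:=(x,s,\lambda,u)$, system (4) becomes

$$R(Z,\mu):=\big(\mu\nabla f+A\lambda,\ \ \mu\rho-2\Lambda s-\mu u,\ \ \Lambda(s^2-c)-\mu^3e,\ \ Us-\mu e\big)=0.\tag{6}$$

For fixed $\mu>0$, this diagonal rescaling does not change Newton's method. Where $s>0$ and $s^2>c(x)$, the Jacobian $R_Z$ is nonsingular if and only if $\mathcal M$ is.

### 2.2 Adapted Coordinates

Let $x^*$ be feasible, with active set $\mathcal I^0$. Let $\mathcal B$ be the union of the supports of the nonnegative solutions of $\sum_{i\in\mathcal I^0}y_i\nabla c_i(x^*)=0$, and let $\mathcal N:=\mathcal I^0\setminus\mathcal B$.

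Let $\mathcal A$ be the ring of polynomials with integer coefficients in the $c_i$ and their partial derivatives of all orders. This ring is countable. We choose three tuples of functions, any of which may be empty.

- The tuple $r$ is a subfamily of $(c_i)_{i\in\mathcal B}$ whose gradients at $x^*$ form a basis of $\operatorname{span}\{\nabla c_i(x^*)\mid i\in\mathcal B\}$.
- The tuple $q$ consists of elements of $\mathcal A$ vanishing at $x^*$, whose gradients extend this to a basis of $\operatorname{span}\{\nabla\psi(x^*)\mid\psi\in\mathcal A,\ \psi(x^*)=0\}$.
- The tuple $p$ consists of some of the functions $x_j-x_j^*$, chosen so that $(p,q,r)$ is a local coordinate system.

We call these coordinates *adapted*. In them, $x^*$ is the origin.

**Lemma 2.1** *Consider integer polynomials in the $c_i$ and their partial derivatives with respect to $(p,q,r)$.*

(a) *If such a function $\psi$ vanishes at $0$, then $p\mapsto\psi(p,0,0)$ is flat.*

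(b) *Let $P(p)$ be a matrix of such functions evaluated at $(p,0,0)$. If $\zeta^TP(0)=0$ and $P(0)\eta=0$, then $\zeta^TP(p)\eta$ has zero derivative at $p=0$.*

*Proof.* Let $\omega\in\mathcal A$ be the Jacobian determinant of $(p,q,r)$. By Cramer's rule, $\mathcal A[1/\omega]$ is closed under differentiation in the new coordinates. If $\psi\in\mathcal A[1/\omega]$ vanishes at $0$, its gradient there is a combination of those of $q$ and $r$. Hence every $\partial\psi/\partial p_j$ again belongs to this ring and vanishes at $0$. Induction proves (a).

For (b), let $P(0)$ have rank $k$. By (a), all minors of order $k+1$ are flat. This remains true after constant changes of bases that make $P(0)=\operatorname{diag}(I_k,0)$. Differentiating the minors that border $I_k$ shows that the lower right block has zero derivative at $0$. ■

Put
$$a_i(p):=\nabla_qc_i(p,0,0),\qquad b_i(p):=\nabla_rc_i(p,0,0),\qquad Q_i:=\tfrac12\nabla^2_{qq}c_i(0),$$
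and write $a_i,b_i$ for the values at $p=0$. Lemma 2.1 shows that

$$c_i(p,0,0)\text{ is flat for }i\in\mathcal I^0,\qquad a_i(p)\text{ is flat for }i\in\mathcal B.\tag{7}$$

Moreover, there is a vector $w^\circ$ such that

$$\max_{i\in\mathcal B}b_i^Tz\ge\kappa\|z\|\ \text{ for all }z\ne0,\qquad a_i^Tw^\circ<0\ \text{ for all }i\in\mathcal N.\tag{8}$$

Indeed, the $b_i$, $i\in\mathcal B$, span their space and have a strictly positive linear dependence, so they span it positively. If $w^\circ$ did not exist, Gordan's theorem would give a nontrivial nonnegative dependence among the $a_i$, $i\in\mathcal N$. By positive spanning it would extend to one among the active gradients, contrary to the definition of $\mathcal N$.

### 2.3 The Limit Problem

Let $g:=\nabla_qf(0)$ and $\gamma:=(g,\rho)$. Let $w,z$ have the dimensions of $q,r$. For $\xi=(w,\sigma)$ with $\sigma\in\mathbb R^m_{++}$, put $\ell(\xi):=\sum_i\log\sigma_i$. The *limit problem* is

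$$\begin{aligned}\min_{\xi,z}\ &F^0(\xi):=\gamma^T\xi-\ell(\xi)\\ \text{s.t. }&G_i^0(\xi,z):=b_i^Tz+w^TQ_iw-\sigma_i^2\le0,\quad i\in\mathcal B,\\ &G_i^0(\xi,z):=a_i^Tw\le0,\quad i\in\mathcal N.\end{aligned}\tag{9}$$

It satisfies the MFCQ at every feasible point: move $w$ along $w^\circ$ and increase $\sigma$ fast enough. Let $K$ be the cone of all $\xi$ with $\sigma\ge0$ that satisfy these constraints for some $z$.

**Lemma 2.2** *If $x^*$ is an exact minimizer, then $\nabla_pf(0)=0$, $\nabla^2_{pp}f(0)\succeq0$, and $\gamma^T\xi\ge0$ for all $\xi\in K$.*

*Proof.* By (7), $\phi_P(p,0,0)=f(p,0,0)+o(\|p\|^2)$, which gives the first two claims. Let $\xi\in K$, with a corresponding $z$, and let $w_\epsilon:=w+\epsilon w^\circ$ with $\epsilon>0$. At $(0,\tau w_\epsilon,\tau^2z)$, all constraints outside $\mathcal B$ hold for small $\tau>0$. Dividing the increment of $\phi_P$ by $\tau$ and letting $\tau\to0$ gives

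$$0\le g^Tw_\epsilon+\sum_{i\in\mathcal B}\rho_i\big[b_i^Tz+w_\epsilon^TQ_iw_\epsilon\big]_+^{1/2}.$$

Now let $\epsilon\to0$. ■

For $J\subset\mathcal I^0$, we regard $\mathbb R^J$ as a coordinate subspace of $\mathbb R^{\mathcal I^0}$ and define

$$\begin{aligned}E_J&:=\Big\{\eta\in\mathbb R^J\ \Big|\ \sum_{i\in\mathcal B}\eta_ib_i=0\Big\},\qquad D_J:=\Big\{\eta\in\mathbb R^{J\cap\mathcal N}\ \Big|\ \sum_{i\in\mathcal N}\eta_ia_i=0\Big\},\\ \Pi_J&:=\{\xi\mid\sigma>0,\ \eta^TG^0(\xi,0)=0\ \text{ for all }\eta\in E_J\}.\end{aligned}$$

Put $L(\xi)\eta:=\sum_i\eta_i\nabla_\xi G_i^0$, which does not depend on $z$. Its $\sigma_i$-component is $-2\sigma_i\eta_i$ for $i\in\mathcal B$. Hence the kernel of $L(\xi)$ on $E_J$ is $D_J$. Since $\eta^TG^0\equiv0$ for $\eta\in D_J$, the set $\Pi_J$ is a manifold with normal space $L(\xi)E_J$. For $J'\subset J$, define

$$\Gamma_{J,J'}(\xi,\eta):=\nabla\ell(\xi)-L(\xi)\eta\quad\text{on }\Pi_J\times E_{J'}.$$

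**Definition 2.2** *An exact minimizer is regular if, in some adapted coordinates,*

(R1) $\nabla^2_{pp}f(0)\succ0$;

(R2) $\gamma^T\xi\ge\kappa\|\xi\|$ *for all $\xi\in K$;*

(R3) *$\gamma$ is a regular value of every $\Gamma_{J,J'}$, that is, the derivative is onto at every preimage of $\gamma$.*

**Theorem 2.1** *Let $f_0$ and the $c_i$ be $C^\infty$. For almost every $(v,\rho)\in\mathbb R^n\times\mathbb R^m_{++}$, every exact minimizer is regular.*

*Proof.* There are countably many choices of $q$, $r$, $\mathcal B$, $\mathcal N$ and the indices used in $p$, so we may fix one choice. Let $M$ be the manifold on which $q=0$, $r=0$ and $\omega\ne0$. At each $x\in M$, the formulas above define data $(a_i,b_i,Q_i)$ depending smoothly on $x$, and hence a cone $K$ and maps $\Gamma_{J,J'}$.

Call $\gamma$ *bad for $x$* if it lies on the boundary of the convex cone $K^*:=\{\gamma\mid\gamma^T\xi\ge0\text{ on }K\}$ or is a critical value of some $\Gamma_{J,J'}$. For each $x$, the bad vectors form a null set, by convexity and Sard's theorem. By the Tarski-Seidenberg theorem [3], badness is a semialgebraic condition on the data and $\gamma$. It is therefore a Borel condition on $(x,\gamma)$.

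On the $n$-dimensional manifold $M\times\mathbb R^{\dim q}\times\mathbb R^{\dim r}$, consider

$$\Psi(x,g,g'):=\nabla q(x)g+\nabla r(x)g'-\nabla f_0(x).$$

By Fubini's theorem, the tuples $(x,g,g',\rho)$ with $(g,\rho)$ bad for $x$ form a null set. Its image under the smooth map $(\Psi,\rho)$ between manifolds of equal dimension is null. We discard this image, and also all $(v,\rho)$ for which $v$ is a critical value of $\Psi$.

For any remaining $(v,\rho)$, let $x^*$ be an exact minimizer corresponding to the fixed choice. Lemma 2.2 gives $v=\Psi(x^*,\nabla_qf(0),\nabla_rf(0))$. Up to an invertible matrix factor, $\Psi-v$ equals $(-\nabla_pf,\ g-\nabla_qf,\ g'-\nabla_rf)$. Since $v$ is a regular value, $\nabla^2_{pp}f(0)$ is nonsingular, and (R1) follows. Finally, $\gamma\in K^*$ is not bad, which gives (R2) and (R3). ■

Call $\bar\xi$ *critical* if $(\bar\xi,z)$ is a KKT point of (9) for some $z$. For such a $\bar\xi$, set

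$$\begin{gathered}\mathcal P:=\{z\mid G^0(\bar\xi,z)\le0\},\qquad J:=\{i\in\mathcal I^0\mid G_i^0(\bar\xi,z)=0\text{ on }\mathcal P\},\\ W:=\{z\mid b_i^Tz=0,\ i\in J\cap\mathcal B\}.\end{gathered}$$

By averaging, we can choose $\bar z\in\mathcal P$ at which all constraints outside $J$ are strict.

**Lemma 2.3** *Let $x^*$ be regular. Then there are finitely many critical $\bar\xi$, and each has the following properties.*

(a) *Its multipliers are the nonnegative elements of $\bar\eta+D_J$, for some $\bar\eta\in E_J$ that is positive on $J$.*

(b) *The function $\Phi_0(\xi,z,\eta):=F^0+\sum_{i\in J}\eta_iG_i^0$, with $\eta\in\mathbb R^J$, is invariant under translations by $\{0\}\times W\times D_J$. This subspace is the kernel of its Hessian at the stationary point $(\bar\xi,\bar z,\bar\eta)$.*

*Proof.* Write $L=L(\bar\xi)$. A multiplier $\eta'$ satisfies $\sum_{\mathcal B}\eta'_ib_i=0$, so complementarity gives $(\eta')^TG^0(\bar\xi,\cdot)\equiv0$. Hence its support $J'$ lies in $J$, and the multipliers are the nonnegative elements of $\eta'+D_J$.

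If $b_i^Tz\le0$ for all $i\in J\cap\mathcal B$, then $\bar z+\epsilon z\in\mathcal P$ for small $\epsilon>0$, so all these inequalities are equalities. Stiemke's lemma therefore gives $\eta^+\in E_J$ that is positive on $J$.

By (R3), the derivative of $\Gamma_{J,J'}$ at $(\bar\xi,\eta')$ is onto. Its rank is at most $\dim\Pi_J+\dim LE_{J'}$, so $LE_{J'}=LE_J$. Choose $\eta''\in E_{J'}$ with $L\eta''=L\eta^+$. For small $\epsilon>0$, the vector $\bar\eta:=\eta'+\epsilon(\eta^+-\eta'')$ proves (a).

Condition (R3) for $\Gamma_{J,J}$ says that every critical point of $F^0|_{\Pi_J}$ is nondegenerate. These points thus form a discrete semialgebraic set, which is finite. There are finitely many $J$, so there are finitely many $\bar\xi$. It also follows that $H:=\nabla^2_{\xi\xi}\Phi_0$ is nondegenerate on the tangent space $T=(LE_J)^\perp$.

The invariance in (b) is immediate. If $(\dot\xi,\dot z,\dot\eta)$ lies in the kernel of the Hessian, then

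$$H\dot\xi+L\dot\eta=0,\qquad\dot\eta\in E_J,\qquad\nabla G_i^0(\bar\xi,\bar z)^T(\dot\xi,\dot z)=0\quad(i\in J).$$

The last equations give $\dot\xi\in T$, and the first two give $H\dot\xi\in T^\perp$. Hence $\dot\xi=0$, $\dot z\in W$ and $\dot\eta\in D_J$. ■

## 3 Central Paths

Throughout this section, $x^*$ is a regular exact minimizer.

### 3.1 A Rescaled Barrier Problem

Put $k_i=2$ on $\mathcal B$, $k_i=1$ on $\mathcal N$, and $k_i=0$ outside $\mathcal I^0$. We substitute

$$(p,q,r,s)=(\mu\pi,\ \mu w,\ \mu^2z,\ \mu\sigma),\qquad F:=\frac{\phi_S-f(x^*)}{\mu}-\ell(\xi),\qquad G_i:=\frac{c_i-s_i^2}{\mu^{k_i}}.\tag{10}$$

By (7) and Taylor's formula, $F$ and $G_i$ extend smoothly to $\mu=0$ as functions of $(\pi,\xi,z,\mu)$. Their values there are $F^0$ and $G_i^0$, where $G_i^0:=c_i(x^*)<0$ for $i\notin\mathcal I^0$. Up to a term depending only on $\mu$, the function $\phi_B/\mu$ equals

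$$F-\mu\sum_{i\in\mathcal I}\log(-G_i).\tag{11}$$

Thus (3) becomes an ordinary logarithmic barrier for a smooth perturbation of (9). Central points satisfy

$$\nabla F+\sum_i\eta_i\nabla G_i=0,\qquad\eta_iG_i=-\mu,\qquad\text{where }\lambda_i=\mu^{2-k_i}\eta_i.\tag{12}$$

**Lemma 3.1** *There is a compact neighborhood $V$ of $x^*$ with the following property. If $x\in V$, $s\ge0$, $c(x)\le s^2$ and $t:=\|p\|^2+\|q\|+\|s\|$, then*

$$\|r\|\le Ct^2,\qquad\kappa t\le\phi_S(x,s)-f(x^*)\le Ct.$$

*Proof.* Let $\tau:=\|p\|^2+\|q\|$. Expanding in $(q,r)$ and using (7), we obtain, as $x\to x^*$,

$$\begin{aligned}c_i&=b_i^Tr+q^TQ_iq+o(\tau^2+\|r\|),&&i\in\mathcal B,\\ c_i&=a_i^Tq+o(\tau)+O(\|r\|),&&i\in\mathcal N,\\ f-f(x^*)&=g^Tq+\tfrac12p^T\nabla^2_{pp}f(0)p+o(\tau)+O(\|r\|).\end{aligned}\tag{13}$$

The first line and (8) give $\|r\|\le Ct^2$. As $r$ is bounded, also $\|r\|\le Ct$, and the upper bound follows.

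If the lower bound failed for every $V$ and $\kappa$, there would be a sequence with $x\to x^*$, $t>0$ and $\phi_S-f(x^*)\le o(t)$. Then $s\to0$. Along a subsequence,
$$(p/\sqrt t,\ q/t,\ r/t^2,\ s/t)\to(\pi,w,z,\sigma),\qquad\|\pi\|^2+\|w\|+\|\sigma\|=1.$$
By (13), $\xi\in K$ and $\gamma^T\xi+\frac12\pi^T\nabla^2_{pp}f(0)\pi\le0$. This contradicts (R1) and (R2). ■

We shall classify the sequences of central points that tend to $(x^*,0)$ as $\mu\to0$ and satisfy

$$\phi_S(x,s)-f(x^*)=O(\mu).\tag{14}$$

**Lemma 3.2** (a) *For small $\mu$, the minimizers of (3) subject to $x\in V$ exist and are central points. They tend to $(x^*,0)$ and satisfy (14).*

(b) *If the data are analytic, every sequence of central points tending to $(x^*,0)$ with $\mu\to0$ satisfies (14).*

*Proof.* (a) Minimizers exist because the sublevel sets over $V$ are compact. Put $\hat t:=t/\mu$. Lemma 3.1 and (13) give $F\ge\kappa\hat t-m\log\hat t$ and $-G_i\le C(1+\hat t)^2$. On the other hand, (11) stays bounded as $\mu\to0$ at the point $(\pi,w,z)=(0,w^\circ,0)$ with a fixed large $\sigma$. Hence $\hat t$ is bounded at minimizers. Lemma 3.1 now gives convergence and (14). In particular, $x$ is eventually interior to $V$.

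(b) Adjoin a variable $\epsilon>0$ satisfying $\epsilon(\phi_S-f(x^*))=\mu$. The tuples $(x,s,\mu,\epsilon)$ with $(x,s)$ central form a semianalytic set. If (14) fails, its closure contains $(x^*,0,0,0)$. The curve selection lemma [11] gives an analytic arc, with parameter $\tau\ge0$, that starts there and lies in the set for $\tau>0$. Stationarity yields

$$\frac{d\phi_S}{d\tau}=\mu^2\sum_i\frac{d}{d\tau}\log(s_i^2-c_i)+\mu\sum_i\frac{d}{d\tau}\log s_i=O(\mu/\tau).$$

Since $\mu\sim a\tau^j$ with $a>0$ and $j\ge1$, integration gives (14) along the arc. This contradicts $\epsilon\to0$. ■

### 3.2 Smoothness at the Endpoint

Fix a critical $\bar\xi$, with the notation of Lemma 2.3. For $\eta\in\mathbb R^J_{++}$ and $G_i<0$ $(i\notin J)$, define

$$\Phi_1:=\frac{F-F^0}{\mu}+\sum_{i\in J}\eta_i\frac{G_i-G_i^0}{\mu}+\sum_{i\in J}\log\eta_i-\sum_{i\notin J}\log(-G_i).\tag{15}$$

The quotients extend smoothly to $\mu=0$. For $\mu>0$, system (12) is equivalent to stationarity of $\Phi_0+\mu\Phi_1$ in $(\pi,\xi,z,\eta)$.

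Split this variable into a component $\beta\in\mathbb R^{\dim p}\times\{0\}\times W\times D_J$ and an orthogonal component $\alpha$. By Lemma 2.3, $\Phi_0$ depends only on $\alpha$, and $(\bar\xi,\bar z,\bar\eta)$ gives a nondegenerate stationary point $\bar\alpha$. Stationarity becomes

$$\nabla\Phi_0(\alpha)+\mu\nabla_\alpha\Phi_1(\alpha,\beta,\mu)=0,\qquad\nabla_\beta\Phi_1(\alpha,\beta,\mu)=0.\tag{16}$$

**Lemma 3.3** *The function $\Phi_1(\bar\alpha,\cdot,0)$ has at most one stationary point $\bar\beta$, and its Hessian there is nonsingular.*

*Proof.* Take $\mu=0$ and $\xi=\bar\xi$. By (7) and Taylor's formula,

$$\begin{aligned}\partial_\mu F&=\tfrac12\pi^T\nabla^2_{pp}f(0)\pi+\text{an affine function of }(\pi,z),\\ \partial_\mu G_i&=z^Tb_i'(0)\pi+\text{an affine function of }(\pi,z),&&i\in\mathcal B,\\ \partial_\mu G_i&=\bar w^Ta_i'(0)\pi+\text{an affine function of }z,&&i\in\mathcal N.\end{aligned}$$

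On the slice $\alpha=\bar\alpha$, write $z=\bar z+\zeta$ and $\eta=\bar\eta+\chi$, with $\zeta\in W$ and $\chi\in D_J$. The only terms of (15) coupling $\pi$ with $(\zeta,\chi)$ are

$$\sum_{i\in J\cap\mathcal B}\bar\eta_i\,\zeta^Tb_i'(0)\pi\qquad\text{and}\qquad\sum_{i\in J\cap\mathcal N}\chi_i\,\bar w^Ta_i'(0)\pi.$$

Both vanish by Lemma 2.1(b). For the first we use $\zeta^Tb_i=0$ and $\sum\bar\eta_ib_i=0$. For the second we use $\bar w^Ta_i=0$ and $\sum\chi_ia_i=0$.

Thus $\Phi_1(\bar\alpha,\cdot,0)$ is a strictly convex quadratic in $\pi$ plus a function $\Theta(\zeta,\chi)$. The latter consists of a biaffine function and the logarithms in (15). We have $\nabla^2_{\zeta\zeta}\Theta\succ0$ on $W$, because the $b_i$, $i\in\mathcal B$, span their space. Also $\nabla^2_{\chi\chi}\Theta\prec0$ on $D_J$. The Jacobian of $(\nabla_\zeta\Theta,-\nabla_\chi\Theta)$ therefore has a positive definite symmetric part on a convex domain. So this map is injective and its Jacobian is nonsingular. ■

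**Lemma 3.4** *Let a sequence of central points tend to $(x^*,0)$ with $\mu\to0$ and satisfy (14). Then, for some critical $\bar\xi$, the point $\bar\beta$ exists and $(\alpha,\beta)\to(\bar\alpha,\bar\beta)$ along a subsequence.*

*Proof.* By Lemma 3.1, $(\xi,z)$ is bounded and $p=O(\sqrt\mu)$. By (4), $\sigma_i\ge1/\rho_i$. Pass to a subsequence with $(\xi,z)\to(\bar\xi,\hat z)$.

The flat functions in (7), and their derivatives, are smaller than every power of $\mu$ along the sequence. Expansion in $(q,r)$ thus shows that $G_i$, $\nabla_{(\xi,z)}G_i$ and $\nabla_{(\xi,z)}F$ converge to the corresponding values for $G_i^0$ and $F^0$. It also gives $\nabla_pc_i=O(\mu^{k_i})$. The MFCQ for (9) and (12) imply that the $\eta_i$ are bounded. We may assume that they converge to a multiplier $\hat\eta$ at $(\bar\xi,\hat z)$. Hence $\bar\xi$ is critical and $\alpha\to\bar\alpha$.

Since $y_i=O(\mu^{1-k_i})$, the equation $\nabla_pf+\sum_iy_i\nabla_pc_i=0$ gives $\nabla^2_{pp}f(0)p=O(\mu)$. By (R1), we may assume that $\pi$ converges too.

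It remains to show that the limit lies in the domain of the logarithms in (15). By (16), the derivative of $\Phi_1$ along $\bar z-\hat z\in W$ vanishes at each member of the sequence. Any $i\notin J$ with $G_i^0(\bar\xi,\hat z)=0$ contributes

$$\frac{\nabla_zG_i^T(\bar z-\hat z)}{-G_i}\to-\infty,$$

because the numerator tends to $G_i^0(\bar\xi,\bar z)<0$. All other contributions are bounded, so no such $i$ exists.

Likewise, the derivative along $\bar\eta-\hat\eta\in D_J$ vanishes. Any $i\in J$ with $\hat\eta_i=0$ would contribute $\bar\eta_i/\eta_i\to+\infty$, while the other terms are bounded. Hence $\hat\eta>0$ on $J$, and we can pass to the limit in (16). ■

We now obtain the main result. By Theorem 2.1, it applies to all exact minimizers for almost every $(v,\rho)$.

**Theorem 3.1** *Let the data be $C^\infty$ and let $x^*$ be a regular exact minimizer. There are $\bar\mu>0$ and finitely many $C^\infty$ paths $Z=(x,s,\lambda,u):[0,\bar\mu]\to\mathbb R^{n+3m}$ with the following properties.*

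(i) *On each path, $x(0)=x^*$, $s(0)=0$ and $s'(0)>0$. For $\mu>0$, the point $(x(\mu),s(\mu))$ is central with multipliers $\lambda(\mu)/\mu$ and $u(\mu)$, and*
$$\|R_Z(Z(\mu),\mu)^{-1}\|\le C\mu^{-2}.$$

(ii) *Every sequence of central points that tends to $(x^*,0)$ with $\mu\to0$ and satisfies (14) eventually lies on these paths.*

(iii) *On at least one path, $\mathcal M\succ0$ for all $\mu\in(0,\bar\mu]$. This path consists of strict local minimizers of (3).*

(iv) *If the data are analytic, so are the paths, and (14) can be omitted from* (ii).

*Proof.* Consider the finitely many critical $\bar\xi$ for which $\bar\beta$ exists. At $(\bar\alpha,\bar\beta,0)$, the Jacobian of (16) in $(\alpha,\beta)$ is block triangular. Its diagonal blocks are nonsingular by Lemmas 2.3 and 3.3. The implicit function theorem gives a locally unique smooth solution $(\alpha(\mu),\beta(\mu))$. Formulas (10), (12) and $u_i=1/\sigma_i$ turn it into a smooth path with $s'(0)=\bar\sigma$.

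To bound the inverse, consider $R(Z,\mu)=\mu^3\delta$ for small $\delta=(\delta^1,\delta^2,\delta^3,\delta^4)$. This is the stationarity system of (3) with objective $f-\mu^2(\delta^1)^T(x-x^*)$, penalty parameter $\rho-\mu^2\delta^2$, and barrier weights $\mu^2(1+\delta_i^3)$ and $\mu(1+\mu^2\delta_i^4)$.

The perturbation changes $F$ by $\mu^2$ times a smooth function and multiplies the logarithms in (15) by $1+\delta_i^3$. It leaves $\Phi_0$ unchanged. The implicit function theorem therefore gives a solution $Z(\mu,\delta)$ that is jointly smooth, with $\alpha(0,\delta)=\bar\alpha$. Since $\alpha$ determines $\sigma$ and the $\eta_i$ with $i\in J\cap\mathcal B$, the value $Z(0,\delta)$ is independent of $\delta$. Hence $\partial_\delta Z(\mu,0)=O(\mu)$. Differentiating the perturbed system gives $R_Z\,\partial_\delta Z=\mu^3I$, which proves (i).

If infinitely many terms of a sequence as in (ii) lay outside the paths, Lemma 3.4 applied to those terms would contradict local uniqueness. This proves (ii).

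By (ii) and Lemma 3.2(a), some path contains a local minimizer of (3). Along that path, $\mathcal M$ is continuous and nonsingular, and it is positive semidefinite at one point. This proves (iii). Statement (iv) follows from the analytic implicit function theorem and Lemma 3.2(b). ■

### 3.3 The Lagrange Multipliers

The next result identifies when the pole occurs, and shows that it need not activate the safeguard (5).

**Proposition 3.1** *On every path of Theorem 3.1, the following hold.*

(a) *$\lambda(0)=0$ if and only if $x^*$ is a KKT point of (1).*

(b) *If $x^*$ is also an exact minimizer for $\rho/\nu$, where $\nu>m+1$, then $u-2Ys$ has a strictly positive limit as $\mu\to0$.*

*Proof.* Take the scalar product of the stationarity equation of (9) with $(\bar\xi,2\bar z)$ and use complementarity. Together with the $\sigma$-components of that equation, this gives

$$g^T\bar w+\rho^T\bar\sigma=m,\qquad\rho_i\bar\sigma_i=1+2\lambda_i(0)\bar\sigma_i^2\ge1.\tag{17}$$

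If $x^*$ is a KKT point, then $-g$ is a nonnegative combination of the $a_i$, $i\in\mathcal N$. Thus $g^T\bar w\ge0$, and (17) forces $\lambda(0)=0$. Conversely, if $\lambda(0)=0$, then $y(\mu)\to\lambda'(0)$, which is a KKT multiplier by (4).

For (b), Lemma 2.2 gives $g^T\bar w+\rho^T\bar\sigma/\nu\ge0$. By (17), $\rho^T\bar\sigma\le m\nu/(\nu-1)<m+1$, so every $\rho_i\bar\sigma_i<2$. Finally,
$$u_i-2y_is_i=2u_i-\rho_i\to2/\bar\sigma_i-\rho_i>0.\qquad■$$

### 3.4 A Local Algorithm and Its Convergence

We combine the Newton step of [18] with the polynomial extrapolation of [7]. The extrapolation is applied to $\mu y$, which is smooth, instead of $y$.

| Algorithm 1: | Local path following |
|---|---|
| Step 0 | Choose $\mu_0\in(0,1)$ and set $\mu_{j+1}:=\mu_j^{9/8}$ for all $j$. Take approximate solutions $Z^j$ of $R(\cdot,\mu_j)=0$ for $j=0,\dots,3$. Let $k:=3$. |
| Step 1 | Let $\tilde Z^{k+1}$ be the value at $\mu_{k+1}$ of the cubic interpolating $(\mu_j,Z^j)$, $j=k-3,\dots,k$. |
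| Step 2 | Obtain $Z^{k+1}$ from $\tilde Z^{k+1}$ by one full Newton step for $R(\cdot,\mu_{k+1})=0$. |
| Step 3 | Increase $k$ by one and return to Step 1. |

**Theorem 3.2** *Let $Z(\cdot)$ be a path of Theorem 3.1. Suppose that $\mu_0$ is sufficiently small and that $\|Z^j-Z(\mu_j)\|\le\mu_j^4$ for $j=0,\dots,3$. Then Algorithm 1 is well defined, this bound holds for every $j$, and $(x^k,s^k)\to(x^*,0)$ with Q-order $9/8$.*

*At all iterates and extrapolated points, $s$, $s^2-c(x)$, $y$ and $u$ are positive. At these points, $\mathcal M\succ0$ if the path is as in Theorem 3.1*(iii)*, and (5) holds under the assumption of Proposition 3.1*(b).

*Proof.* Assume the bound up to index $k$, and put $\mu:=\mu_{k+1}$. The product of the four interpolation nodes is $\mu^\vartheta$, where

$$\vartheta=\sum_{l=1}^4(8/9)^l=\frac{19720}{6561}>3.$$

Since $Z$ is $C^4$ on $[0,\bar\mu]$, extrapolating its exact values gives an error of at most $C\mu^\vartheta$. For small $\mu_0$, distinct nodes satisfy $|\mu_j-\mu_l|\ge\mu_j/2$. The Lagrange weight of node $j$ is then at most $8\mu^\vartheta/\mu_j^4$ in absolute value. Thus
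$$\|\tilde Z^{k+1}-Z(\mu)\|\le C\mu^\vartheta,$$
with $C$ independent of $k$ and $\mu_0$.

The second derivatives of $R$ are bounded near the path. By Theorem 3.1(i), $\|R_Z^{-1}\|\le C\mu^{-2}$ throughout this error ball. The Newton error is therefore at most $C\mu^{2\vartheta-2}\le\mu^4$, which completes the induction. Since $s'(0)>0$, the quantity $\|(x^k-x^*,s^k)\|$ lies between two positive multiples of $\mu_k$. This gives the order.

By (6), all components of $s$, $s^2-c$, $\lambda$ and $u$ are at least $\kappa\mu^3$ on the path. Errors of size $o(\mu^3)$ preserve their positivity and the strict inequality in Proposition 3.1(b). Finally, $\mathcal M$ is nonsingular on the error ball, so its inertia is constant there. ■

## 4 Examples

**Example 4.1 (No multipliers for an open set of objectives).** Following Scheel and Scholtes [15], let

$$f_0=x_1+x_2-x_3,\qquad c=(x_3-4x_1,\ x_3-4x_2,\ -x_1,\ -x_2,\ x_1x_2).$$

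On the feasible set, $f_0=\|x\|_1$, so the origin is the solution for all small $v$. A nearby point can be made feasible by replacing $x_1,x_2$ by their positive parts, setting the smaller one to zero, and replacing $x_3$ by $\min\{x_3,0\}$. This moves it by $O(\sum_i[c_i]_+^{1/2})$. Hence the origin is an exact minimizer whenever all $\rho_i$ are large.

If $\nabla f+A(x)y=0$ with $y\ge0$, the scalar product with $(1,1,4)$ gives $y_5(x_1+x_2)\ge1$ for small $v$. So the origin is not a KKT point. The central points of an interior-point $\ell_1$-penalty method with parameter $\varrho$ have $y_5<\varrho$, and therefore satisfy $x_1+x_2>1/\varrho$. In contrast, Theorem 3.2 gives superlinear convergence to the origin with fixed $\rho$, for almost every such $(v,\rho)$.

**Example 4.2 (The constant $m+1$ is sharp).** Let $n=1$, $f=-x$, $c_1=4x^2$, $c_i=x^2$ for $i\ge2$, and $\rho=\theta e$ with $1/(m+1)<\theta<1$. The origin is an exact minimizer for $\rho/\nu$ whenever $0<\nu<(m+1)\theta$. After scaling $w$, problem (9) becomes

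$$\min\ -w+\sum_i(\theta\sigma_i-\log\sigma_i)\quad\text{s.t. }\sigma_1\ge2|w|,\quad\sigma_i\ge|w|\ \ (i\ge2).$$

Eliminating $\sigma$ leaves a convex $C^1$ function of $w$, whose derivative at $1/\theta$ is $\theta-1<0$. Hence $\bar w>1/\theta$ and $\rho_1\bar\sigma_1>2$, so (5) fails for all small $\mu$. The strict inequalities persist for nearby $(v,\rho)$, including generic ones. Letting $\theta\to1$ shows that $m+1$ in Proposition 3.1(b) cannot be reduced.

**Example 4.3 (Smaller exponents fail).** For an integer $d\ge3$, the analogue of (3) with one constraint is

$$f(x)+\rho s-\mu^d\log(s^d-c(x))-\mu\log s.$$

Take $f=(v-1)x$ and $c=x^{d-1}$. For every $v<1$ and $\rho>0$, the origin is a strict local minimizer of $f+\rho[c]_+^{1/d}$. Stationary points of the barrier function satisfy

$$s\ge\mu/\rho,\qquad s^d=x^{d-1}+\frac{d-1}{1-v}\,\mu^dx^{d-2}.$$

On a $C^2$ path ending at $(0,0)$, the variable $s$ would have exact order $\mu$. Then $|x|$ would have exact order $\mu^{d/(d-1)}$. This is impossible for a $C^2$ function, since $1<d/(d-1)<2$.

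**Example 4.4 (An exceptional set is needed).** Let $f=-x^2$, $c=x^4$ and $\rho>1$, so that the origin is an exact minimizer. With $x^2=\mu a>0$ and $s=\mu\sigma$, system (4) reduces to

$$\sigma^2=a^2+2\mu a,\qquad\rho\sigma=1+a+2\mu.$$

At $\mu=0$, this has the nonsingular solution $a=\sigma=1/(\rho-1)$. The resulting central points satisfy (14), but $|x|\sim\sqrt{\mu/(\rho-1)}$. Thus the conclusion of Theorem 3.1(ii) fails for this objective.

## 5 Conclusion

For $C^\infty$ data and almost every $(v,\rho)$, local exactness of the $\ell_{\frac12}$-penalty function is enough to produce a central path that is smooth at its endpoint, whatever the degeneracy of the constraints. The following questions remain.

(I) Our proof varies the penalty parameters independently. We do not know whether one large common parameter and a generic $v$ suffice.

(II) Theorem 3.2 is local and asymptotic, and assumes exact arithmetic. A rule for switching to Algorithm 1 from a globally convergent method, and its numerical evaluation, are still needed.
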